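# Exact recovery in multi-view sparse spectral clustering: counterexamples and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Theorem 1 of Park, Xu and Zhao (2021) asserts that a multi-view spectral clustering method recovers well-separated sub-Gaussian clusters exactly, with probability $1-O(1/n)$. We show that this statement is false, so it has no proof at full strength. Under its hypotheses, any procedure based on the prescribed kernels can be made to fail with probability about one half or more, even for two Gaussian clusters on the line. We then prove two corrected versions. The first changes only the kernels, and keeps the model, optimization problem, tuning parameters and probability bound. Its proof needs no eigenvector perturbation theory, because three one-line estimates identify the minimizer exactly. The second keeps the published procedure and adds explicit conditions under which it succeeds.

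**Keywords:** Exact recovery; Fantope; Nearest-neighbor graph; Spectral clustering

## 1 Introduction

Cancer studies often record several molecular profiles for each patient, and a subtype may be visible in only one of them. Park et al. (2021) proposed to combine such profiles through a weighted form of convex sparse spectral clustering (Lu et al., 2016), using locally scaled nearest-neighbor kernels (Wang et al., 2017). Their main theorem guarantees exact recovery when each cluster is far from the others in at least one view.

Related guarantees also control the structure inside the clusters. Ling and Strohmer (2020) prove exactness of semidefinite relaxations under a condition on within-cluster algebraic connectivity. Lin et al. (2026) prove exact recovery for a different multi-kernel method under an eigengap condition. For nearest-neighbor graphs in fixed dimension, connectivity itself requires a number of neighbors of order $\log n$ (Balister et al., 2005; Maier et al., 2009). Park et al. (2021) use at most 30 neighbors and assume no such condition.

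In this article, we disprove their theorem and give self-contained proofs of two repairs. Neither repair is the published statement. We did not have access to the supplement containing the original proof, so we do not locate the error in it. Our counterexamples concern the statement itself, and we know of no earlier correction.

## 2 Methods

### 2.1 Multiple kernels

Sample $i\le n$ is observed as $x_i^{(m)}\in\mathbb R^{p_m}$ in view $m\le M$. Its label is $f(i)\in\{1,\dots,C\}$, and $T_k=\{i:f(i)=k\}$. The number of clusters $C$ is known.

Within one view, let $N_g(i)$ be the set of the $g$ other samples nearest to $i$, and let $\omega_i$ be their mean distance from $x_i$. The published kernels are

$$
K(i,j)=\exp\left(-\frac{2\|x_i-x_j\|^2}{h^2(\omega_i+\omega_j)^2}\right)\mathbf 1\{j\in N_g(i)\text{ or }i\in N_g(j)\},\tag{1}
$$

for the $\ell=55$ pairs with $h\in\{1,1.25,\dots,2\}$ and $g\in\{10,12,\dots,30\}$. Write $K_{ml}$ for the $l$th kernel matrix of view $m$. Its normalized version is $G_{ml}=D_{ml}^{-1/2}K_{ml}D_{ml}^{-1/2}$, where $D_{ml}$ is the diagonal matrix of row sums.

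### 2.2 Multi-view clustering

Let $\mathcal F=\{P:0\preceq P\preceq I,\ \operatorname{tr}P=C\}$ be the Fantope, and let $\|P\|_1=\sum_{i,j}|P_{ij}|$. Put

$$
S_m=\sum_l w_{ml}G_{ml},\qquad H_m(P)=\epsilon\|P\|_F^2-\langle S_m,P\rangle+\lambda\|P\|_1 .
$$

The method minimizes

$$
\sum_m c_mH_m(P_m)+\mu\sum_{m\ne j}\|P_m-P_j\|_F^2+\sum_m c_m\log c_m+\sum_{m,l}w_{ml}\log w_{ml}\tag{2}
$$

over $P_m\in\mathcal F$ and nonnegative weights with $\sum_m c_m=M$ and $\sum_l w_{ml}=1$. The tuning parameters are

$$
\lambda=C/n^2,\qquad \mu=n^{-3/2}/M,\qquad \epsilon=n^{-3}.
$$

Hats denote a solution. Let $\hat L_m$ hold $C$ orthonormal leading eigenvectors of $\hat P_m$. The output is an optimal $k$-means partition, into $C$ groups, of the normalized rows of $\hat L=[\hat c_1\hat L_1,\dots,\hat c_M\hat L_M]$. *Exact recovery* means that this partition is $\{T_1,\dots,T_C\}$.

The hypotheses of Park et al. (2021) are the following.

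**(A1)** $x_i^{(m)}=\mu_{f(i)}^{(m)}+z_i^{(m)}$. The coordinates of each $z_i^{(m)}$ are independent, with mean zero, variance $\sigma_m^2$ and $\psi_2$ norm at most $\sigma_m\psi$. Here $\|Z\|_{\psi_2}=\inf\{t>0:Ee^{Z^2/t^2}\le2\}$. Put $\sigma=\max_m\sigma_m>0$ and $p=\max_m p_m$.

**(A2)** For a constant $c>0$ and every $k$,
$$
\max_m\min_{k'\ne k}\|\mu_k^{(m)}-\mu_{k'}^{(m)}\|^2\ge\Delta_0^2:=8p\sigma^2+64\sigma^2\psi^2\log n/c .
$$

**(A3)** $M\le e^{3C}$, and $\kappa n\le|T_k|\le(1-\kappa)n$ for every $k$, where $\kappa\in(0,1/2)$ is a constant (their $c_1$).

**Published claim.** *Under (A1)–(A3), the method with kernels (1) achieves exact recovery with probability at least $1-2\ell C^2/n$.*

The claim leaves $c$ unspecified. Our counterexamples hold for every $c>0$, and our positive results hold for $c\le\kappa/(3\psi^2)$. The claimed probability is negative when $n<10C$, so we assume $n\ge10C$ throughout. Note that (A3) implies $2\le C\le1/\kappa$.

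### 2.3 Choosing neighbors jointly

Our first repair uses one distance scale for all views. Set

$$
d_{ij}=\max_m\|x_i^{(m)}-x_j^{(m)}\| .
$$

Let $r$ be the largest number for which the graph with edges $\{d_{ij}<r\}$ has at least $C$ components. This is the classical single-linkage threshold. If $r=0$, we count the procedure as failing. Otherwise, let $N(i)=\{j:d_{ij}<r\}$, which contains $i$. For any $h_1,\dots,h_\ell\ge1$, define

$$
\begin{aligned}
K_{ml}(i,j)&=\exp\left(-\frac{\|x_i^{(m)}-x_j^{(m)}\|^2}{2h_l^2r^2}\right)\mathbf 1\{j\in N(i)\}\qquad(j\ne i),\\
K_{ml}(i,i)&=|N(i)|-\sum_{j\ne i}K_{ml}(i,j).
\end{aligned}\tag{3}
$$

These kernels depend only on the data and $C$. Adjusting row sums through the diagonal is the device behind ratio-cut normalization (Zass and Shashua, 2006).

## 3 Results

All proofs are given in the Supplementary Material below.

### 3.1 Failure of the published claim

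Theorem 1 shows that the kernels (1) can lose the labels before any optimization takes place.

**Theorem 1.** *Let $C=2$, $p=1$, $\kappa=1/4$ and $\psi=3$, and fix any $c>0$. Consider any rule, possibly randomized, that computes a partition from the kernel matrices (1).*

*(a) Let $M=2$ and allow any list of pairs $(h,g)$. For every $n\ge100$, there is a model satisfying (A1)–(A3) in which the rule achieves exact recovery with probability below $0.51$.*

*(b) Let $M=1$ and $g\le30$. There is a sequence of models satisfying (A1)–(A3), with $N(0,1)$ noise, in which the rule achieves exact recovery with probability at most $1/2+o(1)$.*

*In both cases all noise variables are independent, and the separation may be taken arbitrarily large.*

The published bound is $1-440/n$ here, so part (a) contradicts it for every $n\ge1000$. No choice of tuning parameters, eigenbasis or tie-breaking rule avoids the contradiction.

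The two parts have different causes. In (a), local scaling makes a noise view indistinguishable from an informative one. In (b), small groups of samples become detached from their cluster.

### 3.2 Recovery under the published hypotheses

Theorem 2 shows that replacing the kernels restores the whole conclusion.

**Theorem 2.** *Assume (A1)–(A3) with $c\le\kappa/(3\psi^2)$, and use the kernels (3). With probability at least $1-C/n\ge1-2\ell C^2/n$, every solution of (2) satisfies*

$$
\hat P_1=\dots=\hat P_M=\Pi:=\sum_{k=1}^C\frac{\mathbf 1_{T_k}\mathbf 1_{T_k}^T}{|T_k|},
$$

*and the method achieves exact recovery.*

Views without signal are allowed, and no independence between samples or between views is needed. On the event used in the proof, the sets $N(i)$ are already the clusters. Thus (3) retains the labels, and the penalties and learned weights in (2) introduce no error.

### 3.3 Recovery with the published kernels

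To keep the kernels (1), we must exclude both causes of failure. Fix a solution of (2), and let $\hat S_m=\sum_l\hat w_{ml}G_{ml}$.

Consider the $C$ diagonal blocks of $\hat S_m$ indexed by the clusters. Let $\gamma_m$ be the smallest of their leading eigenvalues minus the largest of their second eigenvalues, and put $\gamma=\min_m\gamma_m$. Let $v_{mk}$ be a nonnegative unit leading eigenvector of block $k$, extended by zeros. With $\pi_m=\hat c_m^2/\|\hat c\|^2$, define

$$
\nu_i=\Big(\sum_m\pi_m v_{m,f(i)}(i)^2\Big)^{1/2},\qquad
\alpha_i=\frac1{\nu_i}\sum_m\pi_m v_{m,f(i)}(i).
$$

When $\nu_i>0$, the number $\alpha_i\in(0,1]$ measures how well the views agree at sample $i$. Put

$$
\nu=\min_i\nu_i,\qquad \alpha=\min_i\alpha_i,\qquad \eta=\Big(\frac2n\sum_i(1-\alpha_i)\Big)^{1/2}.
$$

**Theorem 3.** *Assume (A1)–(A3) with $c\le\kappa/(3\psi^2)$ and with $\min_m$ in place of $\max_m$ in (A2). Use kernels of the form (1), assumed well defined, with every $g<\min_k|T_k|$. With probability at least $1-C/n$, every solution of (2) for which $\gamma>0$, $\nu>0$ and*

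$$
\eta+\frac{16C}{n\gamma\nu}\le\frac{\alpha\sqrt\kappa}{9}\tag{4}
$$

*yields exact recovery.*

For a single view, $\alpha=1$ and $\eta=0$, so (4) reads $\gamma\nu\ge144C/(n\sqrt\kappa)$. If $\nu$ is of order $n^{-1/2}$, a gap that is a large multiple of $n^{-1/2}$ therefore suffices.

## 4 Discussion

Separation of the means removes edges between clusters in an informative view. It does not connect a cluster internally, and after local scaling it does not reveal which view is informative. The published theorem fails for each of these reasons separately.

Theorem 2 removes both problems by changing the kernels. Theorem 3 covers the original procedure, but it is conditional. We do not prove that (4) holds with high probability, and by Theorem 1(b) it cannot do so in general. We leave open which noise distributions and dimensions make the published choice $g\le30$ sufficient.

## Supplementary Material

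### A. Proof of Theorem 1

Take $\Delta\ge2\sqrt{\log n}$ so large that means $\pm\Delta$ satisfy (A2) whenever $\sigma^2\le2$.

We draw the labels as independent uniform signs. By Hoeffding's inequality, they violate (A3) with probability at most $2e^{-n/8}$. Hence, if the success probability with random labels is at most $\beta$, then some fixed labeling satisfying (A3) has success probability at most

$$
\beta/(1-2e^{-n/8}).\tag{5}
$$

**(a)** Take uniform signs $s_i^{(m)}$ and standard normal variables $u_i^{(m)}$, all independent, and set

$$
y_i^{(m)}=s_i^{(m)}+u_i^{(m)}/\Delta,\qquad m=1,2 .
$$

Consider two experiments:

- the views are $(\Delta y^{(1)},y^{(2)})$ and the labels are $s^{(1)}$;
- the views are $(y^{(1)},\Delta y^{(2)})$ and the labels are $s^{(2)}$.

In either experiment, given the labels, one view has means $\pm\Delta$ and standard normal noise. The other view has both means zero. Its noise has variance $1+\Delta^{-2}\in[1,2]$ and $\psi_2$ norm at most $(\log2)^{-1/2}+\sqrt{8/3}<3$. Thus (A1) and (A2) hold.

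Rescaling a view does not change (1), so the rule receives the same input in both experiments. The two true partitions coincide with probability $2^{1-n}$. The two success probabilities therefore sum to at most $1+2^{1-n}$, and one of them is at most $1/2+2^{-n}$. Now apply (5).

**(b)** We isolate a small group of points, as in lower bounds for nearest-neighbor connectivity (Balister et al., 2005), and then move it to the other cluster.

Let $x_i=\Delta s_i+u_i$, with independent uniform signs $s_i$ and standard normal $u_i$. Fix an integer $J$. Call $j\in\{1,\dots,J\}$ *good* if both of the following hold.

- Exactly 31 samples satisfy $|nu_i-20j|<4$. They all satisfy $|nu_i-20j|\le1$ and have the same label. Call them the *island*.
- For each label, each of the intervals $[-5,-4]$ and $[4,5]$ contains $nu_i-20j$ for at least 31 samples with that label. Call these samples *guards*.

Goodness of $j$ is determined by ten counts, one for each label and each of five intervals. The $10J$ counts belong to disjoint cells of a multinomial distribution. For an interval of length $a$, the cell probability is $(a+o(1))/(2\sqrt{2\pi}\,n)$. The counts therefore converge to independent Poisson variables with positive means that do not depend on $j$.

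Let $\mathcal E$ be the event that some $j$ is good and $\max_i|u_i|<\Delta$. The latter condition fails with probability at most $2/n$. Hence

$$
\Pr(\mathcal E)\to1-(1-q)^J
$$

for an absolute constant $q>0$.

On $\mathcal E$, reverse the labels of the island of the first good $j$, keeping every $u_i$ fixed. The set of good indices does not change, so this map is a measure-preserving involution of $\mathcal E$. It changes the true partition. We show that, for large $n$, it changes no kernel.

On $\mathcal E$ the sign of $x_i$ is $s_i$. Thus, for large $n$, only island points lie at distance less than $4/n$ from either site $\pm\Delta+20j/n$. Both before and after the reversal:

- An island point has 30 companions within $2/n$, and all other points are at least $3/n$ away.
- A guard next to the island has at least 30 other guards within $1/n$, and is at least $3/n$ from the island.
- Every remaining point has at least 31 guards between itself and the island.

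So for $g\le30$ no neighbor relation joins the island to its complement. Distances within each of these two sets are unchanged. Hence all $N_g(i)$, all $\omega_i$ and all kernels are unchanged.

For each value of its random seed, the rule is correct on at most one of two paired configurations. Its success probability is therefore at most $1-\Pr(\mathcal E)/2$. Let $n\to\infty$ and then $J\to\infty$, and apply (5). ∎

### B. Separation of distances

Both positive results use the following Chernoff bound. Its moment estimates are standard (Vershynin, 2018, Chapter 2).

**Lemma.** *Assume (A1), (A3) and $c\le\kappa/(3\psi^2)$. There is $R>0$ such that, with probability at least $1-C/n$, for all $m,i,j$,*

$$
\begin{aligned}
\|x_i^{(m)}-x_j^{(m)}\|&\le2R&&\text{if } f(i)=f(j),\\
\|x_i^{(m)}-x_j^{(m)}\|&>2R&&\text{if } \|\mu_{f(i)}^{(m)}-\mu_{f(j)}^{(m)}\|\ge\Delta_0 .
\end{aligned}
$$

*Proof.* Let $\xi$ be a noise coordinate divided by $\sigma\psi$. Then $E\xi=0$, $E\xi^2\le\psi^{-2}$ and $Ee^{\xi^2}\le2$. A view with $\sigma_m=\sigma$ gives $1+\psi^{-2}\le2$, so $\psi\ge1$. We have

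$$
Ee^{s\xi^2}\le e^{s/\psi^2+s^2}\quad(0\le s\le1),\qquad Ee^{a\xi}\le e^{a^2}\quad(a\in\mathbb R).
$$

The first bound follows from $e^{s\xi^2}\le1+s\xi^2+s^2(e^{\xi^2}-1)$. For the second, use $e^x\le x+e^{x^2}$ and Jensen's inequality when $|a|\le1$, and use $a\xi\le a^2/4+\xi^2$ when $|a|>1$.

Put

$$
t=\log(Mn^2),\qquad R^2=\tfrac32p\sigma^2+2\sigma^2\psi^4t,\qquad \tau=2\sigma\psi\sqrt t .
$$

Multiply the moment bounds over coordinates and apply Markov's inequality, with $s=1/(2\psi^2)$ in the first case. For each noise vector $z$ and each fixed unit vector $u$, this gives

$$
\Pr(\|z\|>R)\le e^{-t},\qquad \Pr(\langle u,z\rangle>\tau)\le e^{-t}.
$$

Apply these bounds to every $z_i^{(m)}$, with $u$ ranging over the at most $C-1$ directions from $\mu_{f(i)}^{(m)}$ to the other means. The total failure probability is at most $nMCe^{-t}=C/n$.

Outside the failure event, samples with the same label are within $2R$ of each other. Samples whose means are at least $\Delta_0$ apart are at distance at least $\Delta_0-2\tau$, by projection onto the line through the two means.

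Finally, $t\le3C+2\log n\le\frac52\log n/\kappa$, so

$$
(2R+2\tau)^2\le\tfrac{16}3R^2+16\tau^2\le8p\sigma^2+75\sigma^2\psi^4t<8p\sigma^2+192\sigma^2\psi^4\log n/\kappa\le\Delta_0^2 .
$$

Hence $\Delta_0-2\tau>2R$. ∎

### C. Proof of Theorem 2

We certify the minimizer directly, in the spirit of exactness proofs for semidefinite relaxations (Ling and Strohmer, 2020).

Work on the event of the Lemma. By (A2), $d_{ij}\le2R$ within clusters and $d_{ij}>2R$ between clusters. Thus $r$ is the smallest between-cluster value of $d_{ij}$, and $N(i)=T_{f(i)}$.

It follows that each $G_{ml}$ is symmetric and block diagonal, with row sums 1. Its entries in block $k$ are at least $e^{-1/2}/|T_k|>1/(2|T_k|)$. The same holds for $S_m$, whatever the kernel weights. So $S_m-\Pi/2$ is symmetric and nonnegative with row sums $1/2$, and its eigenvalues are at most $1/2$. We obtain

$$
S_m\preceq\tfrac12(I+\Pi),\qquad \langle S_m,\Pi\rangle=C .
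$$

For $P\in\mathcal F$, put $\zeta=\langle\Pi,I-P\rangle\ge0$. Since $\mathbf 1\mathbf 1^T\preceq n\Pi$ and $\|\Pi\|_1=n$,

$$
\begin{aligned}
\langle S_m,P\rangle&\le\tfrac12\langle I+\Pi,P\rangle=\langle S_m,\Pi\rangle-\zeta/2,\\
\|P\|_1&\ge n-\langle\mathbf 1\mathbf 1^T,I-P\rangle\ge\|\Pi\|_1-n\zeta,\\
\|P\|_F^2&=\|\Pi\|_F^2-2\zeta+\|P-\Pi\|_F^2 .
\end{aligned}
$$

Since $n\lambda+2\epsilon=C/n+2/n^3<1/2$, these three estimates give

$$
H_m(P)-H_m(\Pi)\ge\big(\tfrac12-n\lambda-2\epsilon\big)\zeta+\epsilon\|P-\Pi\|_F^2\ge\epsilon\|P-\Pi\|_F^2 .
$$

So $\Pi$ is the unique minimizer of every $H_m$. Taking all $P_m=\Pi$ also makes the fusion term $\mu\sum\|P_m-P_j\|_F^2$ vanish. Every $\hat c_m$ is positive, because $x\log x$ has right derivative $-\infty$ at zero. Therefore $\hat P_m=\Pi$ for all $m$.

Now $\hat L\hat L^T=\|\hat c\|^2\Pi$. The normalized rows of $\hat L$ are thus equal within clusters and orthogonal between clusters, which is the ideal case of Ng et al. (2001). The true partition is the only partition into $C$ groups with $k$-means cost zero. ∎

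### D. Proof of Theorem 3

On the event of the Lemma, $N_g(i)\subset T_{f(i)}$ in every view, so each $\hat S_m$ is block diagonal. Since $\gamma>0$, its leading rank-$C$ projector is $\Pi_m=\sum_kv_{mk}v_{mk}^T$.

**Step 1: the solution is close to these projectors.** We first reprove the curvature inequality of Vu et al. (2013). Let $a$ be the $(C+1)$th largest eigenvalue of $\hat S_m$. For $P\in\mathcal F$,

$$
\begin{aligned}
\langle\hat S_m,\Pi_m-P\rangle
&=\langle(\hat S_m-aI)\Pi_m,I-P\rangle+\langle(aI-\hat S_m)(I-\Pi_m),P\rangle\\
&\ge\gamma\langle\Pi_m,I-P\rangle\ge\tfrac\gamma2\|P-\Pi_m\|_F^2 ,
\end{aligned}
$$

where the last step uses $\|P\|_F^2\le C$.

Put $t_m=\|\hat P_m-\Pi_m\|_F$. Replacing the single matrix $\hat P_m$ by $\Pi_m$ cannot decrease (2). Elements of $\mathcal F$ have Frobenius norm at most $\sqrt C$ and mutual distance at most $\sqrt{2C}$. Also $\|A\|_1\le n\|A\|_F$ for any $n\times n$ matrix $A$. Hence

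$$
\tfrac\gamma2\hat c_mt_m^2\le\hat c_m\big(2\epsilon\sqrt C+n\lambda\big)t_m+4\mu M\sqrt{2C}\,t_m .
$$

Cancel $t_m$ when it is nonzero, take Euclidean norms over $m$, and use $\|\hat c\|\ge\sqrt M$. Since $C\ge2$ and $n\ge20$,

$$
\Big(\sum_m\pi_mt_m^2\Big)^{1/2}\le\frac2\gamma\left(\frac{2\sqrt C}{n^3}+\frac Cn+\frac{4\sqrt{2C}}{n^{3/2}}\right)\le\frac{4C}{n\gamma}.\tag{6}
$$

**Step 2: the rows are close to ideal rows.** The matrix $Q_m=\hat L_m\hat L_m^T$ maximizes $\langle Q,\hat P_m\rangle$ over rank-$C$ projectors $Q$, so it is a nearest such projector to $\hat P_m$. Thus $\|Q_m-\Pi_m\|_F\le2t_m$.

Consider the concatenated matrices

$$
Y=[\sqrt{\pi_m}\,Q_m]_{m\le M},\qquad B=[\sqrt{\pi_m}\,\Pi_m]_{m\le M}.
$$

By (6), $\|Y-B\|_F\le8C/(n\gamma)$, which is less than $\nu$ by (4). Row $i$ of $B$ has norm $\nu_i$, so no row of $Y$ vanishes. Let $y_i$ and $b_i$ be the normalized rows of $Y$ and $B$. The inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|v\|$ gives

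$$
\|y_i-b_i\|\le\delta:=\frac{16C}{n\gamma\nu}.
$$

Since $YY^T=\hat L\hat L^T/\|\hat c\|^2$, the $y_i$ are an isometric copy of the points given to $k$-means.

The vectors $e_k=(\sqrt{\pi_m}\,v_{mk})_{m\le M}$ are orthonormal, and $\langle b_i,e_k\rangle=\alpha_i\mathbf 1\{k=f(i)\}$. In particular, $\sum_i\|b_i-e_{f(i)}\|^2=n\eta^2$.

**Step 3: $k$-means makes no error.** We use the usual comparison with ideal centers (see Lei and Rinaldo, 2015). The centers $e_k$ have cost at most $n(\eta+\delta)^2$. If $q(i)$ is the center assigned to $i$ by an optimal solution, the triangle inequality gives

$$
\sum_i\|q(i)-e_{f(i)}\|^2\le4n(\eta+\delta)^2 .
$$

Since $|T_k|\ge\kappa n$, some fitted center $q_k$ satisfies

$$
\|q_k-e_k\|\le2(\eta+\delta)/\sqrt\kappa\le2\alpha/9 .
$$

The $e_k$ are $\sqrt2$ apart, so $q_1,\dots,q_C$ are distinct and are all of the fitted centers.

As $\delta\le\alpha/9$, each distance $\|y_i-q_k\|$ differs from $\|b_i-e_k\|$ by at most $\alpha/3$. The latter equals $\sqrt2$ for $k\ne f(i)$. For $k=f(i)$ it is at most $\sqrt{2-2\alpha}\le\sqrt2-\alpha/\sqrt2$. Because $1/\sqrt2>2/3$, the unique fitted center nearest to $y_i$ is $q_{f(i)}$. An optimal solution assigns every point to a nearest center, so recovery is exact. ∎
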